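# Sell or Hold: Order-optimal approximation of large sales over any number of stages

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the sell or hold problem, $k$ of $n$ assets are sold over time at random prices, which are given as explicit scenarios. Let $d=n-k\ge1$ and $\psi=\min\{d/n,\sqrt{d(1+\ln(n/d))/(nk)}\}$. We give a polynomial-time $(1-O(\psi))$-approximation algorithm. It is deterministic for two stages and randomized for scenario trees of arbitrary depth. For $k\ge n^{\Omega(1)}$, a ratio of $1-c\psi$ is NP-hard even with two stages, where $c>0$ is an absolute constant. In two ranges we determine the best loss up to a factor $1+o(1)$: it is $d/n$ if $d=o(\log n)$, and $\sqrt{2d\ln(n/d)}/n$ if $d=\omega(\log n)$ and $d\le n^{1-\Omega(1)}$. We also give a randomized approximation scheme for any number of stages, whose running time is $2^{O(\varepsilon^{-2}\log(1/\varepsilon))}$ times a polynomial. Under the randomized Satisfiability Hypothesis, the power $2$ of $1/\varepsilon$ cannot be lowered.

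## 1 Introduction

A seller holds $n$ different indivisible assets and has to part with $k$ of them. Today's prices are known, and later prices are random with a known distribution. An early sale uses up both an asset and one of the $k$ permitted sales, and either may turn out to be worth more later. The seller maximizes expected revenue. With two stages and an explicit list of scenarios, this is the discrete sell or hold problem (DSHP) of He, Ahmed and Nemhauser [11]. We also consider the multistage problem (MSHP), in which prices evolve along an explicit scenario tree.

He et al. proved that DSHP is NP-hard and gave a $\max\{1/2,k/n\}$-approximation algorithm. Du [7] studied instances with few distinct prices. The strongest result we know is due to Zhou, Gu, Du and Sun [17, Theorem 11]. They give a deterministic $(1-\varepsilon)$-approximation for DSHP in time $2^{O(\varepsilon^{-2})}\mathrm{poly}(|I|)$, where $|I|$ is the input length, and they exclude an FPTAS unless P = NP. Their time bound is polynomial only for $\varepsilon=\Omega(1/\sqrt{\log|I|})$. These results leave open the best polynomial-time ratio as a function of $n$ and $k$, the necessity of the exponent $\varepsilon^{-2}$, and the case of more than two stages.

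We address all three questions. Call $x$ the *loss* of a $(1-x)$-approximation, and for $1\le k<n$ put

$$d=n-k,\qquad \ell=1+\ln\frac nd,\qquad \psi=\min\Big\{\frac dn,\ \sqrt{\frac{d\,\ell}{nk}}\Big\}\le\frac1{\sqrt k}. \tag{1}$$

Our main result is that loss $O(\psi)$ is achievable in polynomial time on every scenario tree (Theorem 3), and that this order is optimal already for two stages when $k\ge n^{\Omega(1)}$ (Theorem 1). In two ranges we also find the leading constant (Theorem 2).

| Range | Loss in [11] for DSHP | Best polynomial-time loss |
|---|---|---|
| $n^{\Omega(1)}\le k\le n/2$ | $1/2$ | $\Theta(1/\sqrt k)$ |
| $\ln n\le d\le n/2$ | $d/n$ | $\Theta(\sqrt{d\ln(n/d)}/n)$ |
| $d=\omega(\log n)$, $d\le n^{1-\Omega(1)}$ | $d/n$ | $(1+o(1))\sqrt{2d\ln(n/d)}/n$ |
| $1\le d=o(\log n)$ | $d/n$ | $(1-o(1))\,d/n$ |

The algorithm is deterministic for DSHP and randomized for MSHP. The lower bounds assume P $\ne$ NP, or NP $\ne$ RP for randomized algorithms.

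We obtain two approximation schemes as consequences (Corollary 1). For DSHP, the exponent $O(\varepsilon^{-2})$ of [17] improves to $O(\frac{d\ell}{n}\varepsilon^{-2})$, which is of smaller order when $d=o(n)$. For MSHP, there is a randomized scheme with exponent $O(\varepsilon^{-2}\log(1/\varepsilon))$, whatever the number of stages. Under the Satisfiability Hypothesis, or its randomized form for randomized schemes, no scheme for all DSHP instances has exponent $O(\varepsilon^{-2+\delta})$.

The rounding method is a form of online contention resolution [9]. Scaling down a fractional solution to create slack goes back to [10], and loss $O(1/\sqrt k)$ for independent arrivals is due to Alaei [1]. We take from Dinev and Weinberg [5] the idea of comparing the number of acceptances with a moving barrier. Here the same asset can be offered at many different times, so the arrivals are dependent. We handle this with a gradual rejection rule and a potential function. The lower bounds draw on the discrepancy reduction of Charikar, Newman and Nikolov [4] and on Feige's coverage reduction [8]. The algorithm for small $k$ is an approximate version of Monien's representative families [13].

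Section 2 gives the formulation and Section 3 proves the lower bounds. Section 4 treats small $k$. Section 5 presents the main algorithm and the two schemes.

## 2 A scenario-tree formulation

An instance of MSHP consists of $n$, $k$ and an explicit rooted tree. Each node has a rational probability and a vector of $n$ nonnegative rational prices. The root has probability $1$, and the probability of an inner node is the sum of those of its children. A policy specifies the assets sold at each node. On every root–leaf path, no asset may be sold twice and at most $k$ may be sold. Since prices are nonnegative, requiring exactly $k$ sales gives the same optimum OPT. DSHP is the case of depth one.

For the algorithms, we replace each node by a path of $n$ nodes, one per asset. A node $v$ of the new tree offers a single asset $i(v)$. Its weight $w_v\ge0$ is the price times the probability. A policy is then a set of nodes, and MSHP is the $0$–$1$ version of the linear program

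$$\begin{array}{lll}\max&\sum_v w_vx_v\\ \text{s.t.}&\sum_{v\in P}x_v\le k&\text{for every root–leaf path }P,\\ &\sum_{v\in P:\,i(v)=i}x_v\le1&\text{for every such }P\text{ and every asset }i,\\ &x\ge0.\end{array} \tag{2}$$

Our randomized algorithms toss coins with rational biases and always return a feasible policy. Their ratios refer to its expected value.

A reduction has *gap* $x$ if it maps a 3CNF formula to an instance and a number $U>0$ such that $\mathrm{OPT}\ge U$ when the formula is satisfiable and $\mathrm{OPT}\le(1-x)U$ otherwise. A polynomial reduction with gap $x$ makes any smaller loss NP-hard. By Markov's inequality and repetition, it also excludes randomized algorithms with loss $(1-\delta)x$, for fixed $\delta>0$, unless NP = RP.

## 3 Complexity of approximating DSHP

### 3.1 From set systems to prices

A *test system* consists of a finite set $G$, a subset $R$ of $d$ *reference elements*, and sets $A(\omega,b)\subseteq G$. These sets are indexed by a *seed* $\omega\in\Omega$ and a *choice* $b\in B$, which are uniform and independent. Let $H=|B|$. For $R\subseteq Z\subseteq G$ and a rational parameter $\theta\in(0,1]$, define

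$$\mu(Z)=\mathbb E_{\omega,b}|Z\cap A(\omega,b)|,\qquad \nu(Z)=\mathbb E_\omega\min_b|Z\cap A(\omega,b)|,$$

$$\kappa(Z)=\theta(\mu(Z)-d)+(d-\nu(Z))^+.$$

Since $\nu\le\mu$, we have

$$\kappa\ge\theta(\mu-\nu)\ge0\qquad\text{and}\qquad\kappa\ge(1-\theta)(d-\mu). \tag{3}$$

Call $Z$ *exact* if $|Z\cap A(\omega,b)|=d$ for all $\omega$ and $b$.

**Lemma 1.** *Given a test system, $\theta$, and $n\ge|G|$ with $n>d$, one can construct in time polynomial in $n|\Omega|H$ and the length of $\theta$ a DSHP instance with $n$ assets and $k=n-d$, and a number $0<U\le n+H|G|$, such that*

$$\mathrm{OPT}\le U-\min_{R\subseteq Z\subseteq G}\kappa(Z).$$

*If some $Z$ is exact, then $\mathrm{OPT}\ge U$.*

*Proof.* The scenarios are the pairs $(\omega,b)$. The assets are the elements of $G$ and $n-|G|$ dummies. A dummy has price $1$ at the first stage and $0$ at the second. The second-stage price of $i\in G$ is $0$ if $i\in A(\omega,b)$ and $H$ otherwise. Its first-stage price is its expected second-stage price plus $f_i$, where $f_i=0$ for $i\in R$ and $f_i=\theta\Pr[i\in A]$ otherwise. The sum $W$ of all first-stage prices is at most $n+H|G|$.

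Suppose the seller holds $Z\subseteq G$ and $q$ dummies after the first stage, where $|Z|+q\ge d$. The best recourse sells all but the $d$ cheapest of them. The revenue is therefore

$$W-\sum_{i\in Z}f_i-q-H\,\mathbb E(d-q-|Z\cap A|)^+.$$

Adding $R$ to $Z$ does not decrease this, so assume $R\subseteq Z$. With $U=W-\theta(d-\mu(R))\le W$, the revenue becomes

$$U-\theta(\mu(Z)-d)-q-\mathbb E_\omega\sum_b(d-q-|Z\cap A(\omega,b)|)^+.$$

This equals $U$ if $Z$ is exact and $q=0$. In general, the last expectation is at least $(d-q-\nu(Z))^+$, and $q+(d-q-\nu)^+\ge(d-\nu)^+$. Hence the revenue is at most $U-\kappa(Z)$. Finally, every asset outside $R$ has a positive first-stage price, so $U\ge\mathrm{OPT}>0$. $\square$

### 3.2 The order of the loss

We start from a standard consequence of the PCP theorem.

**Lemma 2.** *There are constants $\gamma>0$ and $\Delta$ and a polynomial-time map from 3CNF formulas of length $Q$ to families of $N\le Q\,\mathrm{polylog}\,Q$ sets with the following properties. Each set has at most three elements and meets at most $\Delta$ others. If the formula is satisfiable, some $Z$ meets every set exactly once. Otherwise, for every $Z$, at least $\gamma N$ sets $T$ have $|Z\cap T|\ne1$.*

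*Proof.* Dinur's theorem [6] gives a 3CNF formula with $Q\,\mathrm{polylog}\,Q$ clauses that is satisfiable if the input is, and in which every assignment otherwise violates a constant fraction of the clauses. The expander replacement of [14] preserves these properties and bounds the number of occurrences of each variable by a constant.

Take the literals as elements and create a set $\{x,\bar x\}$ for each variable. For each clause $l_1\vee l_2\vee l_3$, use the usual one-in-three gadget $\{\bar l_1,a_1,a_2\}$, $\{l_2,a_2,a_3\}$, $\{\bar l_3,a_3,a_4\}$ with four new elements. A truth assignment extends to a set meeting these three sets exactly once if and only if it satisfies the clause.

Given $Z$, make $x$ true when $x\in Z$. Every violated clause has a wrongly met set among its own three sets and those of its variables. Each such set is charged by a bounded number of clauses. $\square$

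**Proposition 1.** *Let $N$ be as in Lemma 2, and let $d\ge1$ and $n\ge M:=4d+3N$. Put $r=\min\{d,\lfloor\log_2(2n/M)\rfloor\}$. In time polynomial in $n$ and $Q$, one can construct a DSHP instance with $n$ assets, $k=n-d$, and gap $\Omega(\sqrt{dr}/n)$.*

*Proof.* Take $\lceil d/N\rceil$ disjoint copies of the family. They contain $N'$ sets, where $d\le N'\le d+N$. Let $G$ consist of their elements and of new reference elements $*_1,\dots,*_d$. Then $|G|\le M$.

Color the sets greedily with $\Delta+1$ colors so that sets of equal color are disjoint. Cut each color class into *blocks* of $d$ sets, allowing one shorter block per class. There are at most $(\Delta+2)N'/d$ blocks. Also divide $\{1,\dots,d\}$ into $r$ groups of size at most $2d/r$, and let $g(j)$ be the group of $j$.

A seed consists of a uniformly chosen block $(T_1,T_2,\dots)$ and, independently, $4$-wise independent uniform signs $\xi_1,\dots,\xi_d$ from a sample space of size $O(d^4)$. In a short block, put $T_j=\{*_j\}$ for the missing indices. A choice is a vector $b\in\{-1,1\}^r$. The set $A(\omega,b)$ is the union of $d$ disjoint pieces, the $j$th being $T_j$ if $\xi_jb_{g(j)}=1$ and $\{*_j\}$ otherwise.

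For $Z\supseteq R$, put $y_j=|Z\cap T_j|-1$ and $S_g=\sum_{j:g(j)=g}\xi_jy_j$. Then

$$|Z\cap A(\omega,b)|=d+\frac12\sum_jy_j+\frac12\sum_gb_gS_g,$$

so $\mu(Z)-\nu(Z)=\frac12\sum_g\mathbb E|S_g|$. A satisfiable formula gives an exact $Z$.

Suppose the formula is unsatisfiable. Fix the block, and let $t_g$ be the number of nonzero $y_j$ in group $g$. Over the signs, $\mathbb ES_g^2\ge t_g$ and $\mathbb ES_g^4\le3(\mathbb ES_g^2)^2$. The fourth moment inequality $\mathbb E|S|\ge(\mathbb ES^2)^{3/2}/(\mathbb ES^4)^{1/2}$ [3] gives

$$\mathbb E|S_g|\ge\sqrt{t_g/3}\ge t_g\sqrt{r/(6d)}.$$

The average of $\sum_gt_g$ over the blocks is at least $\gamma d/(\Delta+2)$. Thus $\mu(Z)-\nu(Z)=\Omega(\sqrt{dr})$ for every $Z$. Apply (3) and Lemma 1 with $\theta=1$. Since $H=2^r\le2n/M$, we have $U\le3n$. $\square$

The Satisfiability Hypothesis (SH) of Stearns and Hunt [16] is equivalent to the statement that, for every $\delta>0$, 3SAT on formulas of length $Q$ cannot be decided in time $2^{O(Q^{1-\delta})}$. See [12] for this equivalence, for the randomized form of SH, and for its role after the refutation of the Exponential Time Hypothesis.

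**Theorem 1.**

*(a) There is an absolute constant $c>0$ with the following property. Fix $\alpha>0$, and let $k(n)$ be computable in time polynomial in $n$, with $n^\alpha\le k(n)<n$ for all large $n$. It is NP-hard to approximate DSHP within $1-c\psi$ on instances with $k=k(n)$.*

*(b) Under SH, for no $\delta>0$ does DSHP have a deterministic $(1-\varepsilon)$-approximation scheme with running time $2^{O(\varepsilon^{-2+\delta})}\mathrm{poly}(|I|)$. Under randomized SH, the same holds for randomized schemes.*

*Proof.* (a) Choose $n$ polynomial in $N$ such that $k\ge64N^2$.

Suppose first that $d\le k/8$. Then $M\le n$ and $M\le7\sqrt{dn}$, so

$$\lfloor\log_2(2n/M)\rfloor\ge\max\{1,\tfrac12\log_2(n/d)-3\}=\Omega(\ell).$$

Proposition 1 gives gap $\Omega(\min\{d,\sqrt{d\ell}\}/n)$. This is $\Omega(\psi)$ because $k\ge8n/9$.

If $d>k/8$, apply the first case with $d'=\lfloor k/8\rfloor$ and $n'=k+d'$. Then add $n-n'$ assets whose prices are always zero. The optimum is unchanged and the gap is $\Omega(1/\sqrt k)$, which is $\Omega(\psi)$ by (1).

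(b) Assume $\delta<1$. Proposition 1 with $d=N$ and $n=7N$ gives gap $\Omega(1/\sqrt N)$. Running the scheme with $\varepsilon$ a small multiple of $1/\sqrt N$ decides the formula in time $2^{O(N^{1-\delta/2})}\mathrm{poly}(Q)\le2^{O(Q^{1-\delta/3})}$. For a randomized scheme, Markov's inequality bounds the error probability by $1/4$. $\square$

### 3.3 The leading constant when $k$ is close to $n$

To get the right constant, we need tests on which the count $|Z\cap T|$ is nearly as dispersed as a Poisson variable.

**Lemma 3.** *For every rational $\delta\in(0,1/2]$ there are constants $s$ and $\gamma>0$ and a polynomial-time map from 3CNF formulas to a set $\Gamma$, an element $*\in\Gamma$, and a list of subsets of $\Gamma$ of size at most $s$. The length of the list is a power of two, and a uniformly chosen member $T$ equals $\{*\}$ with probability at least $\gamma$. Write $X=|Z\cap T|$ for a set $Z\ni *$.*

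1. *If the formula is satisfiable, some $Z$ has $X=1$ always.*
2. *Otherwise, every $Z$ has $\operatorname{Var}X\ge\mathbb EX-3\delta$, and every $Z$ with $\mathbb EX\le1/\delta$ has $\Pr[X=0]\ge\gamma$.*

*Proof.* We use Label Cover [2, 15]. An instance is a bipartite graph with sides $V_1,V_2$ and a map $\pi_{uv}:\Sigma_1\to\Sigma_2$ on every edge. A labeling satisfies $uv$ if $\pi_{uv}$ sends the label of $u$ to the label of $v$. For every $\eta>0$ there are constant-size alphabets and a polynomial reduction from 3SAT such that all edges can be satisfied in the satisfiable case, and at most an $\eta$ fraction otherwise.

Let $\Gamma=(V_1\times\Sigma_1)\cup\{*\}$. Let $v\in V_2$ be the endpoint of a random edge. For each $z\in\Sigma_2$, independently choose a random neighbor $u_z$ of $v$, and put

$$T'=\bigcup_{z\in\Sigma_2}\{(u_z,a):\pi_{u_zv}(a)=z\}.$$

This union is disjoint. Let $T=\{*\}$ with probability $\delta$, and $T=T'$ otherwise. A labeling that satisfies all edges, together with $*$, meets every such set exactly once.

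Now suppose the formula is unsatisfiable, and fix $Z$. Write $X'=|Z\cap T'|=\sum_zX_z$, where the $X_z$ are independent given $v$. Put

$$\lambda=\mathbb EX',\qquad\lambda_v=\mathbb E[X'\mid v],\qquad p_v=\max_z\Pr[X_z>0\mid v],\qquad\Lambda=4/\delta.$$

Assume first that $\lambda\le\Lambda$. The set $Z_u=\{a:(u,a)\in Z\}$ has mean size $\lambda$ at the endpoint $u$ of a random edge. Label each $v$ with a $z$ attaining $p_v$, and each $u$ with a random member of $Z_u$ if there is one. For any $J>0$, this satisfies an expected fraction at least $(\mathbb Ep_v-\Lambda/J)/J$ of the edges. Taking $J=\sqrt{\Lambda/\eta}$ gives $\mathbb Ep_v\le2\sqrt{\Lambda\eta}$. Choose $\eta$ so that this is at most $\delta/(\Lambda+1)$.

By Cauchy–Schwarz and integrality, $\operatorname{Var}(X_z\mid v)\ge(1-p_v)\mathbb E[X_z^2\mid v]\ge(1-p_v)\mathbb E[X_z\mid v]$. Therefore

$$\operatorname{Var}X'\ge\mathbb E\big[(1-p_v)\lambda_v+(\lambda_v-\lambda)^2\big]\ge\lambda-\mathbb E[p_v\lambda+p_v^2/4]\ge\lambda-\delta.$$

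By Markov's inequality, with probability at least $1/4$ we have both $p_v\le1/2$ and $\lambda_v\le2\Lambda$. Since $1-p\ge4^{-p}$ on $[0,1/2]$, it follows that $\Pr[X'=0]\ge4^{-2\Lambda-1}$.

For the mixture $T$ and any $\lambda$,

$$\mathbb EX=\delta+(1-\delta)\lambda,\qquad\operatorname{Var}X=(1-\delta)\big(\operatorname{Var}X'+\delta(\lambda-1)^2\big).$$

If $\lambda>\Lambda$, then $\delta(\lambda-1)^2\ge\lambda$. So in all cases $\operatorname{Var}X\ge\mathbb EX-2\delta$. Moreover, $\mathbb EX\le2/\delta$ implies $\lambda\le\Lambda$, and hence $\Pr[X=0]\ge4^{-2\Lambda-2}$.

Finally, the distribution of $T$ has polynomial support. We can therefore approximate it, within any prescribed constant in total variation, by the uniform distribution on a polynomial list of sets from its support whose length is a power of two. Since $0\le X\le s$, a small enough constant gives the stated bounds. $\square$

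Let $a_K$ be the expected maximum of $K$ independent standard normal variables. Recall that $a_K\sim\sqrt{2\ln K}$.

**Lemma 4.** *For all $K\ge2$, $s$ and $\delta>0$ there is a $t$ with the following property. Let $S$ be a sum of $t$-wise independent mean-zero random vectors in $[-s,s]^K$. If $S$ has covariance matrix $\sigma^2I$ with $\sigma\ge t$, then $\mathbb E\max_hS_h\ge(1-\delta)a_K\sigma$.*

*Proof.* Otherwise take counterexamples with $t\to\infty$. The moments of $S$ of any fixed order eventually equal those of the fully independent sum. A joint cumulant of order $j\ge3$ of a bounded mean-zero vector $\xi$ is $O(\mathbb E\|\xi\|^2)$. Thus the cumulants of $S/\sigma$ of order $j\ge3$ are $O(\sigma^{2-j})$ and tend to zero. By the method of moments, $S/\sigma$ converges in distribution to a standard normal vector. Its second moments are bounded, so $\mathbb E\max_hS_h/\sigma\to a_K$, a contradiction. $\square$

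**Theorem 2.** *Fix $\delta>0$, and let $d=d(n)\ge1$ be computable in time polynomial in $n$. On instances with $k=n-d$, it is NP-hard to approximate DSHP within*

*(a) $1-(1-\delta)d/n$, if $d=o(\log n)$;*

*(b) $1-(1-\delta)\sqrt{2d\ln(n/d)}/n$, if $d=\omega(\log n)$ and $d\le n^{1-\alpha}$ for a fixed $\alpha>0$.*

*Proof.* It suffices to obtain these gaps with $1-O(\delta)$ in place of $1-\delta$, for small rational $\delta$. Let $G$ consist of $d$ disjoint copies of the set $\Gamma$ of Lemma 3, and let $R$ consist of the copies of $*$. In both parts, $A(\omega,b)$ will be a union of one list member from each copy. A satisfiable formula therefore gives an exact $Z$. For the unsatisfiable case, fix $Z\supseteq R$. Let $X_j$ be the variable $X$ in copy $j$, and let $\lambda_j=\mathbb EX_j$.

(a) Choose a constant $K$ with $s(1-\gamma)^K\le\delta$. A seed consists of $K$ independent list members $T_1,\dots,T_K$. A choice $b\in\{1,\dots,K\}^d$ uses $T_{b_j}$ in copy $j$. For $n\ge|\Gamma|^2$ we have $H|G|=K^dd|\Gamma|=o(n)$, so $U\le(1+o(1))n$.

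Let $\nu_j$ be the expected minimum of $K$ independent copies of $X_j$. With $\theta=\delta$,

$$\kappa(Z)\ge\sum_{j=1}^d\big(\delta(\lambda_j-1)+1-\nu_j\big).$$

We always have $\nu_j\le1+\delta$, because $\Pr[X_j=1]\ge\gamma$. If $\lambda_j\le1/\delta$, then $\nu_j\le\delta$, because $\Pr[X_j=0]\ge\gamma$. So every summand is at least $1-2\delta$, whether or not $\lambda_j\le1/\delta$. Lemma 1 gives the required gap.

(b) Choose $n$ polynomial in the length of the formula and so large that $|\Gamma|\le(n/d)^\delta$. Put $H_0=\lfloor(n/d)^{1-2\delta}\rfloor$. Fix an integer $K_0\ge2$ such that $a_K\ge(1-\delta)\sqrt{2\ln(K+1)}$ for all $K\ge K_0$. Let $r$ be the largest power of two with $K_0^r\le H_0$, and let $K=\lfloor H_0^{1/r}\rfloor$. Then

$$K_0\le K<K_0^2,\qquad K^r\le H_0<(K+1)^r,\qquad r=O(\log n).$$

Take a constant $t\ge2$ that satisfies Lemma 4 for every $K$ in this range.

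A seed consists of $t$-wise independent tuples $(g_j,T_{j1},\dots,T_{jK})$ for $j=1,\dots,d$. The entries of each tuple are independent, with $g_j$ uniform in $\{1,\dots,r\}$ and each $T_{jh}$ uniform in the list of copy $j$. The number of values of a tuple is a polynomially bounded power of two. Random polynomials of degree less than $t$ over a field of characteristic two therefore give a seed space of polynomial size.

A choice $b\in\{1,\dots,K\}^r$ uses $T_{j,b_{g_j}}$ in copy $j$. We have $H|G|\le n(n/d)^{-\delta}$, so again $U\le(1+o(1))n$.

Take $\theta=1-\delta$, and note that $\mu(Z)=\sum_j\lambda_j$. If $\mu(Z)\le(1-\delta)d$, then (3) gives $\kappa(Z)\ge\delta^2d$, which exceeds $\sqrt{2d\ln n}$ for large $n$. Otherwise Lemma 3 gives $\sum_j\operatorname{Var}X_j\ge(1-4\delta)d$. Define

$$S_{gh}=\sum_j\mathbf 1[g_j=g]\,\big(\lambda_j-|Z\cap T_{jh}|\big),$$

so that $|Z\cap A(\omega,b)|=\mu(Z)-\sum_gS_{g,b_g}$. For each $g$, the vector $(S_{gh})_h$ is a sum of $t$-wise independent mean-zero vectors in $[-s,s]^K$. Its covariance matrix is $\sigma^2I$, where

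$$\sigma^2=\frac1r\sum_j\operatorname{Var}X_j\ge(1-4\delta)\frac dr\longrightarrow\infty.$$

By Lemma 4,

$$\mu(Z)-\nu(Z)=\sum_g\mathbb E\max_hS_{gh}\ge(1-\delta)\,r\,a_K\sigma\ge(1-\delta)^2\sqrt{2(1-4\delta)\,d\ln H_0}.$$

Now (3) gives $\kappa(Z)\ge(1-O(\delta))\sqrt{2d\ln(n/d)}$, and Lemma 1 completes the proof. $\square$

## 4 MSHP when $k$ is small

Dynamic programming over the set of sold assets takes $n^{O(k)}\mathrm{poly}(|I|)$ time. Allowing a small loss removes $n$ from the exponential factor, regardless of the depth of the tree.

**Proposition 2.** *For rational $0<\varepsilon<1$, MSHP has a deterministic $(1-\varepsilon)$-approximation algorithm with running time $(k^2/\varepsilon)^{2k}\mathrm{poly}(|I|)$.*

*Proof.* Add an artificial root $o$. A *$(v,j)$-plan* is a set of proper descendants of $v$ that contains at most $j$ nodes of any root–leaf path, all offering different assets. For a plan $X$ and a set $F$ of assets, let $X-F$ be obtained by deleting the nodes that offer an asset of $F$. Let $V(v,j,F)$ be the largest weight of a $(v,j)$-plan that avoids $F$. Then $\mathrm{OPT}=V(o,k,\emptyset)$.

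Put $\eta=\varepsilon/k$. By induction on $j$, we build lists $\mathcal R(v,j)$ of $(v,j)$-plans such that

$$\max_{X\in\mathcal R(v,j)}w(X-F)\ge(1-\eta)^jV(v,j,F)\qquad\text{whenever }|F|\le k-j. \tag{4}$$

Let $\mathcal R(v,0)=\{\emptyset\}$. For $j\ge1$, start with an empty list and call Algorithm 1 with $E=\emptyset$.

**Algorithm 1** Extend$(v,j,E)$

1. For each proper descendant $u$ of $v$ with $i(u)\notin E$, let $P_u$ be a heaviest set of the form $\{u\}\cup(X-(E\cup\{i(u)\}))$ with $X\in\mathcal R(u,j-1)$.
2. By a bottom-up pass, find an antichain of such nodes that maximizes $\sum_uw(P_u)$. Let $X_E$ be the union of its sets $P_u$, and add $X_E$ to $\mathcal R(v,j)$.
3. Call an asset *heavy* if its nodes in $X_E$ have total weight greater than $(\eta/k)w(X_E)$. If $|E|<k-j$, call Extend$(v,j,E\cup\{i\})$ for every heavy asset $i$.

The set $X_E$ is a $(v,j)$-plan that avoids $E$. The topmost nodes of a plan attaining $V(v,j,E)$ form one of the antichains available in step 2. So (4) for $j-1$ gives $w(X_E)\ge(1-\eta)^{j-1}V(v,j,E)$.

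Given $F$, start from $E=\emptyset$. As long as some asset of $F$ is heavy for $X_E$, add it to $E$. This follows a branch of the recursion and stops at some $E\subseteq F$. At that point,

$$w(X_E-F)\ge(1-\eta)w(X_E)\ge(1-\eta)^jV(v,j,F),$$

which proves (4). In particular, the best plan in $\mathcal R(o,k)$ has weight at least $(1-\varepsilon)\mathrm{OPT}$.

Each call has fewer than $k/\eta$ heavy assets. Hence each list requires at most $(k+1)(k^2/\varepsilon)^k$ calls. Each call scans at most one such list per node, which gives the time bound. $\square$

## 5 A $(1-O(\psi))$-approximation algorithm for MSHP

The $k/n$ bound of [11] carries over to trees. Let $W_i$ be the best expected revenue from asset $i$ alone, which is computed by backward induction. Then $\mathrm{OPT}\le\sum_iW_i$. Selling the $k$ assets with the largest $W_i$, each by its own optimal rule, has loss at most $d/n$. We call this the *separable policy*.

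The second algorithm rounds (2). It has integer parameters $5\le L\le\rho\le k$. Put $\beta=1-1/L$, and define a barrier and a rejection probability by

$$B(m)=k-\beta(k-\rho-m),\qquad q(y)=\begin{cases}1&y\le5,\\ 5/y&5<y\le L,\\ 0&y>L.\end{cases}$$

**Algorithm 2** Rounding with a soft barrier

1. Solve (2), and multiply the optimal solution by $1-\rho/k$ to obtain $x$.
2. For each node $v$, let $m_v$ be the sum of $x$ on the path from the root to $v$, including $v$. Let $z_v$ be the part of this sum that comes from nodes offering $i(v)$.
3. Draw independent uniform $\zeta_i\in[0,1)$ for the assets. Call $v$ *proposed* if $z_v-x_v\le\zeta_{i(v)}<z_v$.
4. Visit the nodes from the root down. Let $A_v$ be the number of sales at proper ancestors of $v$, and let $Y_v=B(m_v)-A_v$. If $v$ is proposed, sell $i(v)$ there with probability $1-q(Y_v)$.

Step 3 needs only the interval between consecutive breakpoints that contains $\zeta_i$, so rational coins suffice.

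On any path, each asset is proposed at most once. A sale requires $Y_v>5$, and $B(m_v)\le k$ because $m_v\le k-\rho$. The policy is therefore feasible. The *slack*, meaning the barrier minus the number of sales, starts at $B(0)\ge\rho\ge L$ and always stays above $4$.

Write $D=\min\{k,d\}$ and

$$\pi=\exp\Big(2-\frac\rho L+\frac{D+\rho}{2L(L-1)}\Big).$$

**Lemma 5.** *For every node $v$:*

*(a) $\mathbb E\big[\mathbf 1[v\text{ is proposed}]\,g(Y_v)\big]\le x_v\,\mathbb Eg(Y_v)$ for every nonincreasing function $g$ on $(4,\infty)$;*

*(b) $\Pr[Y_v<L+1]\le\pi$.*

*Proof.* (a) Implement step 4 with independent uniform variables $\chi_u$. At a node $u$, the number of sales changes by the map

$$A\mapsto A+\mathbf 1[u\text{ is proposed}]\,\mathbf 1[\chi_u<1-q(B(m_u)-A)].$$

This map is nondecreasing in the proposal indicator. It is also nondecreasing in the integer $A$, because it adds $0$ or $1$.

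Let $\tilde Y_v$ be the value of $Y_v$ when all earlier proposals of asset $i(v)$ are suppressed. Then $\tilde Y_v\ge Y_v$, with equality when $v$ is proposed. Also, $\tilde Y_v$ is independent of $\zeta_{i(v)}$. The left side of (a) thus equals $x_v\mathbb Eg(\tilde Y_v)\le x_v\mathbb Eg(Y_v)$.

(b) Let $N_v$ count the proposals on the path to $v$, including $v$, and put $u=k-\rho-m_v\ge0$. Then

$$Y_v\ge B(m_v)-N_v=\rho+u/L-(N_v-m_v).$$

The variable $N_v$ is a sum of $n$ independent Bernoulli variables and has mean $m_v$. Its variance is at most $\min\{m_v,n-m_v\}\le D+\rho+u$. Bennett's bound on the moment generating function gives

$$\mathbb Ee^{(N_v-m_v)/L}\le\exp\big((e^{1/L}-1-1/L)\operatorname{Var}N_v\big)\le\exp\frac{D+\rho+u}{2L(L-1)}.$$

By Markov's inequality,

$$\Pr[Y_v<L+1]\le\exp\Big(\frac{L+1}L-\frac\rho L-\frac u{L^2}+\frac{D+\rho+u}{2L(L-1)}\Big)\le\pi.\qquad\square$$

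Lemma 5 alone bounds the rejection probability by $\pi$. The next proof gains a further factor of order $1/L$, which is needed to match Theorems 1 and 2.

**Proposition 3.** *The loss of Algorithm 2 is at most $\rho/k+65\pi/L$. For DSHP, the same loss can be achieved deterministically in polynomial time.*

*Proof.* For $y>0$ define

$$\varphi(y)=\frac{((L-y)^+)^2}{y},\qquad h(y)=\frac{\mathbf 1[y\le L]}y.$$

The function $\varphi$ is convex, differentiable and nonincreasing. It equals $L^2/y-2L+y$ for $y\le L$. Also define

$$g(y)=\begin{cases}\dfrac{L^2}{y(y+4)}-1+\dfrac5y&4<y\le L,\\[2mm] 1/(L-1)&L<y<L+1,\\ 0&y\ge L+1.\end{cases}$$

Since $g(L)=\frac{L+20}{L(L+4)}\ge\frac1{L-1}$, the function $g$ is nonincreasing and nonnegative. We claim that, for $y>4$,

$$(1-q(y))\big(\varphi(y-1)-\varphi(y)\big)\le g(y), \tag{5}$$

$$g(y)+\beta\varphi'(y)\le-h(y)+\frac8L\,\mathbf 1[y<L+1]. \tag{6}$$

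For $5<y\le L$, the left side of (5) is $\frac{L^2(y-5)}{y^2(y-1)}-1+\frac5y$, and (5) follows from $(y-5)(y+4)\le y(y-1)$. For $L<y<L+1$, it is at most $\varphi(L-1)=1/(L-1)$. For all other $y$ it is zero.

Inequality (6) is immediate for $y>L$. For $y\le L$, its left side is

$$-\frac{4L^2}{y^2(y+4)}+\frac L{y^2}+\frac5y-\frac1L\ \le\ -\frac L{y^2}+\frac5y-\frac1L\ \le\ -\frac1y+\frac8L.$$

Here we used $y+4\le2L$ and $6/y-L/y^2\le9/L$.

Let $\Phi_v$ be the expectation of $\varphi$ at the slack just after the decision at $v$. Let $\Phi_v^-=\mathbb E\varphi(Y_v-\beta x_v)$. This is the value of $\Phi$ at the parent of $v$, and it is $0$ at the root. Using first (5) and Lemma 5(a), then convexity, and then (6) and Lemma 5(b), we get

$$\begin{aligned}\Phi_v&\le\mathbb E\varphi(Y_v)+x_v\mathbb Eg(Y_v)\\ &\le\Phi_v^-+x_v\mathbb E\big[\beta\varphi'(Y_v)+g(Y_v)\big]\\ &\le\Phi_v^-+x_v\big(8\pi/L-\mathbb Eh(Y_v)\big).\end{aligned}$$

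If $\mathbb Eh(Y_v)\ge8\pi/L$, then $\Phi_v\le\Phi_v^-$. Otherwise, since $Y_v>4$,

$$\Phi_v\le\mathbb E\varphi(Y_v-1)\le\frac43L^2\,\mathbb Eh(Y_v)+\frac\pi{L-1}\le11L\pi.$$

By induction from the root, $\Phi_v\le11L\pi$ at every node. Hence $\mathbb E\varphi(Y_v)\le\Phi_v^-\le11L\pi$ as well.

We have $q\le5h$ and $h(y)\le\varphi(y)/L^2+(2/L)\mathbf 1[y\le L]$. Therefore $\mathbb Eq(Y_v)\le65\pi/L$. Since $q$ is nonincreasing, Lemma 5(a) shows that a sale occurs at $v$ with probability at least $x_v(1-65\pi/L)$. Summing with the weights $w_v$ proves the first claim.

For DSHP, let $F(S)$ be the revenue of the first-stage set $S$ under optimal recourse. The random set $S$ of Algorithm 2 satisfies $\mathbb EF(S)\ge(1-\rho/k-65\pi/L)\mathrm{OPT}$. Each asset is offered only once at the first stage. So $S$ is generated by a scan in which the probability of the next sale depends on earlier decisions only through the number of sales.

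Fix a scenario and rank the assets by price, breaking ties by index. An optimal recourse sells $i$ exactly when $i\notin S$ and $|S|$ plus the number of held assets ranked above $i$ is less than $k$. Given any initial part of the scan, a dynamic program that tracks these two counts computes the probability of this event in polynomial time. All conditional expectations of $F(S)$ are thus computable, and the method of conditional expectations finds a set of value at least $\mathbb EF(S)$. $\square$

**Theorem 3.** *MSHP has a randomized polynomial-time algorithm whose loss is at most $\min\{d/n,C\psi\}$ for all $1\le k<n$. Here $C$ is an absolute constant, independent of the number of stages. If $d=\omega(\log n)$ and $d=o(n)$, its loss is at most*

$$(1+o(1))\frac{\sqrt{2d\ln(n/d)}}n.$$

*For DSHP, the algorithm is deterministic.*

*Proof.* Compute the separable policy, apply Proposition 3 for every integer pair $5\le L\le\rho\le k$, and return the best policy found. The loss is at most $d/n$. Note that $dk/n\le D\le2dk/n$.

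If $D<25\ell$, then $dk/n<25\ell$. This gives $d/n\le5\sqrt{d\ell/(nk)}$, so the loss is at most $5\psi$.

If $D\ge25\ell$, take $L=\lfloor\sqrt{D/\ell}\rfloor\ge5$ and $\rho=\lceil3\ell\rceil L$. Then $L\le\rho\le4\sqrt{D\ell}\le k$. Moreover,

$$\frac D{2L(L-1)}\le\frac{(L+1)^2}{2L(L-1)}\,\ell\le\ell,\qquad\frac\rho{2L(L-1)}\le\frac\rho{8L}.$$

Thus $\pi\le e^{2-\ell}=e\,d/n\le e\,D/k$. By Proposition 3, the loss is

$$O\Big(\frac{\sqrt{D\ell}}k+\frac D{kL}\Big)=O\Big(\frac{\sqrt{D\ell}}k\Big)=O\Big(\sqrt{\frac{d\ell}{nk}}\Big).$$

Together with the bound $d/n$, this proves the first claim.

Now let $d=\omega(\log n)$ and $d=o(n)$. Then $D=d$ for large $n$, and both $\ell$ and $d/\ell$ tend to infinity. Fix $\delta>0$, and take $L=\lfloor\sqrt{d/(2\ell)}\rfloor$ and $\rho=\lceil(2+\delta)\ell\rceil L$. These parameters are admissible for large $n$, and

$$\rho=(1+\delta/2+o(1))\sqrt{2d\ell},\qquad\pi=e^{-(1+\delta-o(1))\ell}=o(d/n).$$

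Hence $\pi/L=o(\sqrt{d\ell}/n)$. Since $k\sim n$, $\ell\sim\ln(n/d)$ and $\delta$ is arbitrary, the second claim follows. $\square$

**Corollary 1.** *Let $0<\varepsilon\le1/2$ be rational.*

*(a) MSHP has a randomized $(1-\varepsilon)$-approximation algorithm with running time $2^{O(\varepsilon^{-2}\log(1/\varepsilon))}\mathrm{poly}(|I|)$, where the constants do not depend on the number of stages.*

*(b) DSHP has a deterministic $(1-\varepsilon)$-approximation algorithm with running time $2^{O((d\ell/n)\,\varepsilon^{-2})}\mathrm{poly}(|I|)$.*

*Proof.* If $C\psi\le\varepsilon$, use Theorem 3. Otherwise (1) gives $k<C^2(d\ell/n)\varepsilon^{-2}\le C^2\varepsilon^{-2}$, and Proposition 2 proves (a).

For (b), if $k\ge n/2$, enumerate the at most $2^n\le4^k$ first-stage sets. If $k<n/2$, then $d\ell/n\ge1/2$, and the deterministic $2^{O(\varepsilon^{-2})}\mathrm{poly}(|I|)$ scheme of [17, Theorem 11] meets the bound. $\square$

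By Theorem 1(b), the power of $1/\varepsilon$ in (a) is optimal under randomized SH, and that in the scheme of [17] is optimal under SH. We do not know whether the factor $\log(1/\varepsilon)$ is needed for more than two stages, and we have not determined the best polynomial-time loss when $k$ is unbounded but $k=n^{o(1)}$.
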